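\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\Cnear}{C_{\mathrm{near}}}
\newcommand{\Cfar}{C_{\mathrm{far}}}
\newcommand{\kmed}{$k$-\textsc{Median}\xspace}
\newcommand{\kmeans}{$k$-\textsc{Means}\xspace}
\newcommand{\kcenter}{$k$-\textsc{Center}\xspace}
\newcommand{\probname}{\textsc{Hybrid $k$-Clustering}\xspace}

\title{Hybrid $k$-Clustering: Sample a Point, Move a Center}
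\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\probname asks for $k$ balls of radius $r$ whose union has the least total distance to $n$ given points of $\real^d$. Fomin, Golovach, Inamdar, Saurabh, and Zehavi proved that, with balls of radius $(1+\varepsilon)r$, one can get within a factor $1+\varepsilon$ of the optimum in randomized time $2^{(kd/\varepsilon)^{\Oh(1)}}\cdot n^{\Oh(1)}$. Gadekar and Inamdar later removed $d$ from the exponent using the framework of scatter dimension.

We give a short, self-contained proof of both results. The algorithm repeats a single step: sample a point with probability proportional to its current cost, and move a random center an $\varepsilon/2$ fraction of the way toward it. The analysis rests on the triangle inequality, Markov's inequality, and one identity for squared distances. It also gives the better running time $2^{\widetilde{\Oh}(k/\varepsilon)}\cdot nd$.
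\end{abstract}

\section{Introduction}

Consider a retailer that is about to open $k$ depots. Its courier charges a flat fee for a delivery within distance $r$ of a depot, and bills every kilometer beyond that. Where should the depots go? If $r$ is generous, the retailer will try to bring all customers within range, which is a covering problem. If $r$ is tiny, it will try to make the average trip short. For the values in between, both concerns matter at once. Fomin, Golovach, Inamdar, Saurabh, and Zehavi~\cite{FGISZ} formalized this kind of question as follows.

Let $\dist$ be the Euclidean distance. For a point $p$ and a finite set $F$ in $\real^d$, write $\dist(p,F)\coloneqq\min_{c\in F}\dist(p,c)$ and $\dist_r(p,F)\coloneqq\max\{\dist(p,F)-r,0\}$. For a finite set $S$ of points, write $\cost_r(S,F)\coloneqq\sum_{p\in S}\dist_r(p,F)$. We identify a single center $c$ with the set $\{c\}$.

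\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\probname\\[3pt]
\textbf{Input.} An $n$-point set $P\subset\real^d$, a number of centers $k\ge 1$, and a radius $r\ge 0$.\\
\textbf{Task.} Minimize $\cost_r(P,F)$ over all $F\subset\real^d$ with $1\le|F|\le k$.
\end{minipage}}
\end{center}

The minimum is denoted by $\OPT_r$. The case $r=0$ is \kmed, and deciding whether $\OPT_r=0$ is the decision version of \kcenter.

\subsection{Our Result and Techniques}

A set $F$ of at most $k$ centers is an \emph{$(\alpha,\beta)$-approximation} if $\cost_{\beta r}(P,F)\le\alpha\cdot\OPT_r$. As observed in~\cite{FGISZ}, insisting on $\beta=1$ would require solving \kcenter exactly, and insisting on $\alpha=1$ would require solving \kmed exactly. The main theorem of~\cite{FGISZ} states that a $(1+\varepsilon,1+\varepsilon)$-approximation can be found with constant probability in time $2^{(kd/\varepsilon)^{\Oh(1)}}\cdot n^{\Oh(1)}$. We prove it in the following stronger form.

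\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes an instance of \probname in $\real^d$ and a number $0<\varepsilon<1$, and outputs a $(1+\varepsilon,1+\varepsilon)$-approximation with probability at least $1-1/e$. Its running time is
\[
2^{\Oh\left(\frac{k}{\varepsilon}\log\frac{2}{\varepsilon}\log\frac{2k}{\varepsilon}\right)}\cdot nd .
\]
\end{theorem}

We know of two earlier proofs of the theorem of Fomin et al. The original one guesses $\OPT_r$, treats the instances that resemble \kcenter or \kmed separately, and bounds the aspect ratio of the rest. It then analyzes, by nested cases, a recursion that combines grids with the $1$-median algorithm of Kumar, Sabharwal, and Sen~\cite{KSS}.

The second proof, by Gadekar and Inamdar~\cite{GI}, is the closest to ours, and gives running time $2^{\Oh(k\log k\cdot\varepsilon^{-5}\log^2(1/\varepsilon))}\cdot n^{\Oh(1)}$. Following Abbasi et al.~\cite{Abbasi}, it repeatedly samples a \emph{witness}, that is, a point served noticeably worse than in an optimal solution. It then guesses the cluster of the witness and recomputes the corresponding center. We borrow this outline, as well as the idea from~\cite{GI} of sampling according to the cost at an enlarged radius. To carry out the outline, they guess $\OPT_r$, compute a distance upper bound for every point, and initialize greedily from these bounds. They sample nearby and faraway witnesses from two different distributions, and recompute centers by solving systems of ball constraints. Termination follows by controlling the aspect ratio of the constraints and invoking the bound of~\cite{Abbasi} on the algorithmic scatter dimension of $\real^d$.

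We replace these components by two elementary facts. First, moving a center slightly toward a witness shrinks its distance to the optimal center by a factor $1-\Omega(\varepsilon)$, \emph{whatever the scale of the distances involved} (Observation~\ref{obs:step}). So there are no constraints to store and no scales to guess. It remains to ensure that each center starts reasonably close to its target. The second fact takes care of this: the remote points of an optimal cluster never account for more than half of its excess cost (proof of Lemma~\ref{lem:mass}). Hence the same sampling rule also supplies the starting points. A center then starts within $\Oh(\rho/\varepsilon)$ of its target, where $\rho$ is an average radius of its cluster, and only has to get within $\Theta(\varepsilon\rho)$. This takes $\Oh(\frac1\varepsilon\log\frac2\varepsilon)$ moves.

\subsection{Related Problems}

None of the results cited here is used in our proofs, but several of the ideas are.

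\subparagraph{Euclidean clustering.}
Approximation schemes that are exponential only in $k$ and $1/\varepsilon$ are classical for \kcenter~\cite{BHI} and for \kmed and \kmeans~\cite{KSS}. Sampling proportionally to the current cost is familiar from $k$-means++~\cite{AV}, and Jaiswal, Kumar, and Sen~\cite{JKS} built an approximation scheme on it. Setting aside the points beyond $\Oh(1/\varepsilon)$ times the average radius of a cluster is also a standard device; see, e.g.,~\cite{CSS}. Bhore, Gadekar, and Inamdar~\cite{BGI} already dispense with the upper bounds of~\cite{Abbasi} for $(k,z)$-clustering, by guessing a point of a coreset close to each optimal center.

Karthik and Minzer~\cite{KM} report $2^{\widetilde{\Oh}(k/\varepsilon^2)}\cdot(nd)^{\Oh(1)}$ as the state of the art for \kmed. Theorem~\ref{thm:main} with $r=0$ lowers the exponent to $\widetilde{\Oh}(k/\varepsilon)$. For comparison, they show under the Almost Exponential Time Hypothesis that no deterministic scheme achieves the exponent $(k/\varepsilon)^{1-\beta}$ for any constant $\beta\in(0,1)$.

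\subparagraph{Enclosing balls and shape fitting.}
Stepping toward a badly served point is how B\u{a}doiu and Clarkson~\cite{BC} and Panigrahy~\cite{Pan} approximate the minimum enclosing ball. In subspace approximation, Shyamalkumar and Varadarajan~\cite{SV} use random witnesses to approach an unknown optimum at a geometric rate; see also~\cite{DV}. Observation~\ref{obs:step} is an argument of the same kind for centers.

\section{Bicriteria FPT Approximation Scheme in Euclidean Spaces}

We measure time in the real RAM model with access to uniform random numbers, and we set $\dist(p,\emptyset)\coloneqq\infty$. The following observation is the only place where the analysis uses Euclidean geometry.

\begin{observation}\label{obs:step}
Let $0<\delta\le\frac12$, and let $c,c^\star,p\in\real^d$ satisfy $\dist(p,c)\ge(1+\delta)\,\dist(p,c^\star)$. Then $c'\coloneqq(1-\delta)c+\delta p$ satisfies $\dist(c',c^\star)^2\le(1-\delta)\,\dist(c,c^\star)^2$.
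\end{observation}

\begin{proof}
Expanding the squares gives
\[
\dist(c',c^\star)^2=(1-\delta)\,\dist(c,c^\star)^2+\delta\left[\dist(p,c^\star)^2-(1-\delta)\,\dist(p,c)^2\right].
\]
The bracket is at most $0$, because $(1-\delta)(1+\delta)^2=1+\delta(1-\delta-\delta^2)\ge1$.
\end{proof}

\subsection{Main Algorithm}

The parameters are
\[
\delta\coloneqq\frac\varepsilon2,\qquad r'\coloneqq(1+\delta)r,\qquad
\ell\coloneqq1+\left\lceil\frac2\delta\ln\frac6{\delta^2}\right\rceil,\qquad T\coloneqq k\ell+1 .
\]
Algorithm~\ref{alg:main} maintains centers $c_1,\dots,c_k$, all initially unplaced. At any time, $F$ denotes the set of current positions of the placed centers. The final algorithm runs it many times and keeps the best output.

\begin{algorithm}[ht]
\caption{\texttt{SampleAndMove}$(P,k,r,\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \State Draw $p\in P$ with probability proportional to $\dist_{r'}(p,F)$ (uniformly if $t=1$)
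  \State Draw $i\in\{1,\dots,k\}$ uniformly and independently
  \State \textbf{if} $c_i$ is unplaced \textbf{then} $c_i\gets p$ \textbf{else} $c_i\gets(1-\delta)c_i+\delta p$
  \State $F_t\gets F$; \textbf{if} $\cost_{r'}(P,F_t)=0$ \textbf{then return} $F_t$
\EndFor
\State \Return a set $F_t$ that minimizes $\cost_{r'}(P,F_t)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Fix optimal centers $c_1^\star,\dots,c_k^\star$, with repetitions allowed. Partition $P$ into clusters $C_1,\dots,C_k$ by assigning each point to a nearest optimal center. Empty clusters play no role below. For $p\in C_i$, put
\[
h(p)\coloneqq r+\dist_r(p,c_i^\star)\ \ge\ \dist(p,c_i^\star),
\]
and let $\rho_i\coloneqq r+\cost_r(C_i,c_i^\star)/|C_i|$ be the average of $h$ over $C_i$.

\begin{definition}
A point $p\in C_i$ is \emph{useful} for a set of centers $F$ if
\[
\text{(a) }\ \dist(p,c_i^\star)\le\frac{6\rho_i}{\delta},\qquad
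\text{(b) }\ \dist(p,F)\ge(1+\delta)\,\dist(p,c_i^\star),\qquad
\text{(c) }\ \dist(c_i^\star,F)>\delta\rho_i .
\]
An iteration that draws $p$ and $i$ is \emph{useful} if $p\in C_i$ and $p$ is useful for the set $F$ at the start of that iteration.
\end{definition}

In words, $p$ is an acceptable starting point, it is a witness, and its cluster still needs work. We show that useful iterations cannot go on for long, and that useful points carry a noticeable share of the cost of any expensive solution.

\begin{lemma}\label{lem:progress}
No run of Algorithm~\ref{alg:main} consists of $T$ useful iterations.
\end{lemma}

\begin{proof}
Suppose that some run does. Since $T>k\ell$, some index $i$ is drawn at least $\ell+1$ times. After the $j$-th iteration that draws $i$, we have the invariant
\[
\dist(c_i,c_i^\star)\le(1-\delta)^{(j-1)/2}\cdot\frac{6\rho_i}{\delta}.
\]
For $j=1$ this is (a). At each later draw of $i$, (b) gives $\dist(p,c_i)\ge\dist(p,F)\ge(1+\delta)\,\dist(p,c_i^\star)$, so Observation~\ref{obs:step} provides the inductive step. Hence, when $i$ is drawn for the $(\ell+1)$-st time,
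\[
\dist(c_i^\star,F)\le\dist(c_i,c_i^\star)\le e^{-\delta(\ell-1)/2}\cdot\frac{6\rho_i}{\delta}\le\delta\rho_i ,
\]
which contradicts (c).
\end{proof}

\begin{lemma}\label{lem:mass}
Let $F$ be a nonempty finite set of centers, and let $U\subseteq P$ be the set of points useful for $F$. Then
\[
\cost_{r'}(P,F)\le(1+\delta)\,\OPT_r+2\,\cost_{r'}(U,F).
\]
\end{lemma}

\begin{proof}
It suffices to show, for each cluster $C_i$, that
\begin{equation}\label{eq:cluster}
\cost_{r'}(C_i,F)\le(1+\delta)\,\cost_r(C_i,c_i^\star)+2\,\cost_{r'}(U\cap C_i,F).
\end{equation}

\medskip\noindent\textbf{Case 1. Nearby center: $\dist(c_i^\star,F)\le\delta\rho_i$.}
Every $p\in C_i$ has $\dist(p,F)\le h(p)+\delta\rho_i$. Subtracting $r'=r+\delta r$, and noting that $\rho_i\ge r$, we get
\begin{equation}\label{eq:near}
\dist_{r'}(p,F)\le\dist_r(p,c_i^\star)+\delta(\rho_i-r).
\end{equation}
The right-hand sides sum to $(1+\delta)\,\cost_r(C_i,c_i^\star)$ over $C_i$, which proves~\eqref{eq:cluster}.

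\medskip\noindent\textbf{Case 2. No nearby center: $\dist(c_i^\star,F)>\delta\rho_i$.}
Define the \emph{excess} of $p\in C_i$ by
\[
\ex(p)\coloneqq\max\{\dist(p,F)-(1+\delta)h(p),\,0\}.
\]
Since $(1+\delta)h(p)=r'+(1+\delta)\,\dist_r(p,c_i^\star)$, we have
\begin{equation}\label{eq:excess}
\ex(p)\le\dist_{r'}(p,F)\le(1+\delta)\,\dist_r(p,c_i^\star)+\ex(p).
\end{equation}
Consider the disjoint sets $\Cnear\coloneqq\{p\in C_i:h(p)\le2\rho_i\}$ and $\Cfar\coloneqq\{q\in C_i:h(q)>6\rho_i/\delta\}$. By Markov's inequality, $\Cnear$ contains at least half of $C_i$ (all of it, if $\rho_i=0$). Thus $|\Cfar|\le|\Cnear|$.

Let $p\in\Cnear$ and $q\in\Cfar$. The triangle inequality through $c_i^\star$ gives $\dist(q,F)\le h(q)+h(p)+\dist(p,F)$. Also, $\delta h(q)>6\rho_i\ge(2+\delta)h(p)$. Therefore
\[
\dist(q,F)-(1+\delta)h(q)\ \le\ \dist(p,F)+h(p)-\delta h(q)\ \le\ \dist(p,F)-(1+\delta)h(p),
\]
and so $\ex(q)\le\ex(p)$. Matching the far points to distinct near points, we see that $\Cfar$ carries at most half of the total excess of $C_i$.

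A point of $C_i\setminus\Cfar$ with positive excess is useful: (a) and (b) follow from $\dist(p,c_i^\star)\le h(p)$, and (c) is the assumption of this case. Hence
\begin{equation}\label{eq:half}
\sum_{p\in C_i}\ex(p)\ \le\ 2\sum_{p\in C_i\setminus\Cfar}\ex(p)\ \le\ 2\sum_{p\in U\cap C_i}\dist_{r'}(p,F),
\end{equation}
where the last step uses the left inequality of~\eqref{eq:excess}. Summing the right inequality of~\eqref{eq:excess} over $C_i$ and applying~\eqref{eq:half} proves~\eqref{eq:cluster}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a nonempty set $F$ of at most $k$ centers \emph{good} if $\cost_{r'}(P,F)\le(1+\varepsilon)\,\OPT_r$. As $r'\le(1+\varepsilon)r$, a good set is a $(1+\varepsilon,1+\varepsilon)$-approximation.

We claim that an iteration starting from a set $F$ that is not good is useful with probability at least $\gamma\coloneqq\varepsilon/(8k)$. In the first iteration $F=\emptyset$, so (b) and (c) hold trivially. Markov's inequality gives (a) for at least half of every cluster, so $p$ is useful with probability at least $1/2$. In a later iteration, Lemma~\ref{lem:mass} shows that $p$ is useful with probability
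\[
\frac{\cost_{r'}(U,F)}{\cost_{r'}(P,F)}\ \ge\ \frac12\left(1-\frac{1+\delta}{1+\varepsilon}\right)\ =\ \frac{\varepsilon}{4(1+\varepsilon)}\ \ge\ \frac\varepsilon8 .
\]
In both cases, given $p$, the index $i$ is that of its cluster with probability $1/k$. This proves the claim.

Let $E_t$ be the event that a good set is found before iteration $t$, or that iteration $t$ is useful. The algorithm stops early only with a good set. So, by the claim, $E_t$ has probability at least $\gamma$ conditioned on any outcome of the earlier iterations. Thus $E_1,\dots,E_T$ all occur with probability at least $\gamma^T$. When they do, some $F_t$ is good, since otherwise all $T$ iterations would be useful, contrary to Lemma~\ref{lem:progress}. The output is then good as well.

Run the algorithm $\lceil\gamma^{-T}\rceil$ times independently and return the output of least $\cost_{r'}$. It is good with probability at least $1-1/e$. Each run takes $\Oh(Tknd)$ time, and $T=\Oh(\frac k\varepsilon\log\frac2\varepsilon)$, which gives the stated bound.
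\end{proof}

\paragraph*{A Hybrid of \kcenter and \kmeans.}
In \textsc{Hybrid $(k,z)$-Clustering}, the objective is $\sum_{p\in P}\dist_r(p,F)^z$. The case $z=2$ is treated in~\cite{FGISZ}, and general $z$ in~\cite{GI}. Our argument covers these problems too.

\begin{theorem}
For every fixed integer $z\ge1$, Theorem~\ref{thm:main} also holds for \textsc{Hybrid $(k,z)$-Clustering}, with the constant in the exponent depending on $z$.
\end{theorem}

\begin{proof}
Sample proportionally to $\dist_{r'}(p,F)^z$, and compare solutions by the sum of these values. Let the centers $c_i^\star$ be optimal for the new objective. For $p\in C_i$, write $a(p)\coloneqq\dist_r(p,c_i^\star)$ and $w(p)\coloneqq\dist_{r'}(p,F)$. For $S\subseteq P$, write $\|f\|_S\coloneqq(\sum_{p\in S}f(p)^z)^{1/z}$. Redefine $\rho_i\coloneqq r+\|a\|_{C_i}/|C_i|^{1/z}$. By the power mean inequality, this is at least the average of $h$ over $C_i$, so both uses of Markov's inequality remain valid. Lemma~\ref{lem:progress} is unaffected.

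Inequalities~\eqref{eq:near} and~\eqref{eq:excess} still hold, and the proof of~\eqref{eq:half} works with every summand raised to the power $z$. By Minkowski's inequality, in both cases of Lemma~\ref{lem:mass} we get
\[
\|w\|_{C_i}\le(1+\delta)\|a\|_{C_i}+2^{1/z}\|w\|_{U\cap C_i}.
\]
A second application, across the clusters, gives $\|w\|_P\le(1+\delta)\|a\|_P+2^{1/z}\|w\|_U$. So whenever $\|w\|_P>(1+\varepsilon)\|a\|_P$, the sampled point is useful with probability $\|w\|_U^z/\|w\|_P^z\ge\frac12(\varepsilon/4)^z$. The proof of Theorem~\ref{thm:main}, with $\gamma\coloneqq(\varepsilon/4)^z/(2k)$, now yields a $((1+\varepsilon)^z,1+\varepsilon)$-approximation. Finally, replace $\varepsilon$ by $\varepsilon/(2z)$ and use $(1+\frac{\varepsilon}{2z})^z\le e^{\varepsilon/2}\le1+\varepsilon$.
\end{proof}

\section{Conclusion and Future Directions}

One sampling rule and one update rule give a bicriteria approximation scheme for \probname, for all radii and in every dimension, with running time $2^{\widetilde{\Oh}(k/\varepsilon)}\cdot nd$.

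Two questions remain. First, can the logarithmic factors in the exponent be removed? One comes from the number of moves per center, and the other from the probability that an iteration is useful. Second, Lemma~\ref{lem:mass} holds in every metric space, but our update takes convex combinations. We therefore do not recover the results of~\cite{GI} for doubling and minor-free metrics. It would be interesting to find an equally simple update rule for those spaces.

\end{document}
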